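# Transformer Classifiers with Separate Keys and Queries Need Quadratically More Pre-Training Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of in-context classification usually merge the key and query matrices of attention, which makes pre-training convex. We show that this simplification changes the task complexity by polynomial factors. We study linear attention with separate keys and queries, trained by gradient flow on $B$ Gaussian mixture tasks in dimension $d$. Its behavior on new tasks is governed by an effective dimension, which for the merged model is $\min(B,d)$. For strong pre-training signal, we prove that the effective dimension is instead $B^{2/5}$ when $B\le d$, and $B^{3/5}d^{-1/5}$ when $d\le B\le d^2$, up to logarithmic factors. This gives matching upper and lower thresholds for in-context generalization and for benign overfitting in-context. Optimal in-context learning takes $\tilde\Theta(d^2)$ tasks rather than $d$, and the lower bound holds at every KKT point of the non-convex margin problem. It also follows that benign overfitting can be transient: on one training trajectory, the test error is near-optimal early and at chance level late.

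## 1 Introduction

A pre-trained transformer can classify a query from a few labeled examples placed in its prompt. A basic question is how many pre-training tasks it must see to acquire this ability.

Frei and Vardi [FV25] answered this question for Gaussian mixtures and a convex model of linear attention. Their model predicts $\hat\mu^\top Wx$, where $x$ is the query, $\hat\mu$ is the label-weighted mean of the prompt, and the trained matrix $W$ replaces the product $K^\top Q$ of the key and query matrices. After pre-training on $d$ easy tasks, this model solves much harder ones, down to the information-theoretic limit up to logarithms. It can also memorize flipped labels in its prompt without losing accuracy. They asked whether guarantees can be derived for non-convex linear transformers, for instance from the KKT conditions of the margin problem.

We take up this question by keeping their data and loss and training $K$ and $Q$ separately. The two models express the same functions, but they learn very different ones. Up to logarithmic factors, they compare as follows. Here $\tilde R$ is the norm of the cluster mean at test time.

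| | Merged $W$ | Separate $K,Q$ |
|---|---|---|
| Effective dimension, $B\le d$ | $B$ | $B^{2/5}$ |
| Effective dimension, $d\le B\le d^2$ | $d$ | $B^{3/5}d^{-1/5}$ |
| Tasks needed when $\tilde R=\mathrm{polylog}(d)$ | $d$ | $d^2$ |
| Benign overfitting for $B=d$, $\tilde R=d^\beta$, short prompts | $\frac14<\beta<\frac12$ | $\frac25<\beta<\frac12$ |

Our first contribution is the scaling law in the first two rows, together with the generalization threshold it implies. Factored training minimizes a nuclear norm, which favors low rank, whereas the ideal attention matrix here is the identity. The law quantifies this conflict. We prove it when the pre-training means have norm $R\ge d^{3/4}$.

Our second contribution is that the quadratic task complexity is robust. It holds for all $R\ge\sqrt d$, which includes the whole range of [FV25] for isotropic noise. The lower bound covers every KKT point and every head dimension, even if the value matrix is also trained. So the guarantees of [FV25] do not extend to this non-convex architecture.

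Our third contribution is a characterization of benign overfitting in-context. It shows that continued pre-training on clean data can turn benign overfitting into catastrophic overfitting.

## 2 Related Work

**In-context classification.** The analysis of [FV25] has been extended to shared subspaces and weak signals [MV25] and to multiclass problems [YY26]. Convergence on the population loss is studied in [SZYS25]. All of these works merge $K$ and $Q$. For regression with the population loss, [ZSLS25] show that merged and separate parameterizations have different dynamics. With a low-rank teacher, factoring can improve generalization [BET+25]. To our knowledge, ours is the first sharp task complexity for in-context classification with separate keys and queries. Transience of in-context learning was observed by [SCM+23]; see [TS26] for a recent account in terms of memorizing the training tasks.

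**Implicit regularization.** Once they fit the data, homogeneous models converge in direction to KKT points of a margin problem [LL20, JT20]. The nuclear-norm bias of factored matrices and of attention is well known [GLSS18, TLTO23, SCWZ24], and we use it only as a tool. Our proof of the version we need adapts an idea of Chizat and Bach [CB20].

**Low-rank solutions of random semidefinite programs.** The rank bound $\sqrt{2B}$ goes back to [Bar95, Pat98], and our dimension count for KKT points follows the approach of [BVB16]. For vector spin glasses, Hastings [Has00] and Aspelmeier and Moore [AM04] predicted rank $n^{2/5}$ by balancing a spectral cost against a normalization cost. We use the same balance. Rigorous results for such programs, which have $n$ diagonal constraints in dimension $n$, appear in [BN26] and [ORS27]. The exponent $2/5$ is therefore not new in itself. Our problem is non-symmetric and has up to $d^2$ constraints in dimension $d$. For $B>d$ these cannot be enforced by rescaling rows, so a different construction is needed, and a different exponent results. Related exponents appear in state-evolution predictions for quadratic networks [DXG+25].

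## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $A_\tau$ for row $\tau$ of $A$. All limits are as $d\to\infty$, and $c,C$ are positive constants.

- $X\lesssim Y$ or $X=\tilde O(Y)$ means $|X|\le(\log d)^CY$ for some $C$, and $\tilde\Theta$ is the two-sided version.
- $X\gg Y$ means $X\ge(\log d)^CY$ for a sufficiently large $C$.
- $X\asymp Y$ means equality up to constant factors.
- "W.h.p." means with probability $1-d^{-\omega(1)}$, so union bounds over polynomially many events are free.

### 3.2 Setting

For $\tau\in[B]$ and $i\in[N+1]$, draw independently
$$\mu_\tau\sim\mathrm{Unif}(R\,\mathbb S^{d-1}),\qquad y_{\tau,i}\sim\mathrm{Unif}\{\pm1\},\qquad z_{\tau,i}\sim\mathsf N(0,I_d),$$
and set $x_{\tau,i}=y_{\tau,i}\mu_\tau+z_{\tau,i}$. A test task is drawn in the same way, with radius $\tilde R$, $M$ examples and one query. Each of its labels is then flipped independently with probability $p$.

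Given a prompt with $\hat\mu=\frac1M\sum_iy_ix_i$ and a query $x$, the model outputs
$$\hat y=\hat\mu^\top Wx,\qquad W=K^\top Q,\qquad K,Q\in\mathbb R^{d_k\times d}.$$
Let $\mathrm{Err}(W)$ be the probability that $\mathrm{sign}(\hat y)$ differs from the query's label. Example $i$ is *memorized* if $y_i\hat\mu^\top Wx_i>0$.

Put $a_\tau=\frac1N\sum_{i\le N}y_{\tau,i}x_{\tau,i}$ and $b_\tau=y_{\tau,N+1}x_{\tau,N+1}$. We run gradient flow in $(K,Q)$ on $\hat L=\frac1B\sum_\tau\ell(a_\tau^\top K^\top Qb_\tau)$, where $\ell$ is the logistic or exponential loss. A *max-margin solution* is any maximizer in
$$\gamma=\max_{\|W\|_*\le1}\ \min_{\tau\in[B]}\ a_\tau^\top Wb_\tau.$$

**Proposition 3.1.** *For almost every pre-training set with $\gamma>0$, the following holds. If $KK^\top-QQ^\top$ has $d$ positive eigenvalues at initialization, then $W(t)/\|W(t)\|_*$ converges to a max-margin solution.*

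The condition holds for $K=I$, $Q=0$, which starts training at $W=0$. It also holds for almost every initialization when $d_k\ge2d$.

Two other models have the same training dynamics. A sum of heads is obtained by stacking their key and query matrices. Softmax attention on prompts with one example per class gives the positive class the weight $1/(1+e^{-2\hat y})$, so its cross-entropy loss is $\hat L$ with $a_\tau$ doubled.

We use the following assumptions.

- **(A1)** $B$ and $M$ are at most polynomial in $d$, and $N\ge1$ is arbitrary.
- **(A2)** $R\ge d^{3/4}$.
- **(A3)** $\tilde R\le\sqrt d$, the rate $p\in[0,1/2)$ is fixed, and $M\to\infty$ if $p>0$.

## 4 Main Results

### 4.1 Effective Dimension

Define the *effective dimension* $\kappa(W)=\mathrm{tr}(W)^2/\|W\|_F^2$. It is at most $\mathrm{rank}(W)$, with equality for orthogonal projections. Let
$$r=\begin{cases}B^{2/5},&B\le d,\\ B^{3/5}d^{-1/5},&d\le B\le d^2,\\ d,&B\ge d^2.\end{cases}$$

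**Theorem 4.1.** *Under (A1) and (A2), w.h.p. $\gamma>0$ and every max-margin solution satisfies*
$$\mathrm{tr}(W)=(1-o(1))\|W\|_*,\qquad\kappa(W)=\tilde\Theta(r).$$

For comparison, consider the merged model, with KKT multipliers $\lambda_\tau$. It is shown in [FV25, Appendix B] that $\mathrm{tr}(W)\ge\frac{R^2}2\sum_\tau\lambda_\tau$ and $\sum_\tau\lambda_\tau\gtrsim(B\wedge d)/R^4$. Complementary slackness gives $\|W\|_F^2=\sum_\tau\lambda_\tau$. Since the rank is at most $B\wedge d$, the merged model has $\kappa=\tilde\Theta(B\wedge d)$.

Weight decay on $K$ and $Q$ does not close this gap. The bound $\kappa\lesssim r$ holds for the regularized minimizer at every strength (Remark B.3).

### 4.2 Generalization

The effective dimension that a test task requires is
$$\kappa_\star=\max\Big(\frac d{\tilde R^2},\ \frac{d^2}{M\tilde R^4}\Big).$$

**Theorem 4.2.** *Under (A1)–(A3), w.h.p. every max-margin solution satisfies*
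$$\mathrm{Err}(W)=p+o(1)\ \text{ if }r\gg\kappa_\star,\qquad\mathrm{Err}(W)=\tfrac12+o(1)\ \text{ if }r\ll\kappa_\star.$$

Thus, for $\kappa_\star\ll d$, the number of tasks that is necessary and sufficient is
$$B=\tilde\Theta\Big(\min\big(\kappa_\star^{5/2},\ \kappa_\star^{5/3}d^{1/3}\big)\Big).$$
The merged model needs only $\tilde O(\kappa_\star)$ tasks. Up to logarithms, $\kappa_\star\le d$ is the range in which any learner can achieve small error [GV19]. At the top of this range the task complexity is $d^2$.

This last conclusion needs neither (A2) nor global optimality. Consider KKT points of the problem of minimizing the squared norm of the parameters subject to all training margins being at least one. Besides our model, we allow the *full layer*
$$\hat y=v^\top\Big(\frac1N\sum_{i\le N}e_ie_i^\top\Big)K^\top Qx,\qquad e_i=(x_i,y_i)\in\mathbb R^{d+1},$$
with $v\in\mathbb R^{d+1}$, $K\in\mathbb R^{d_k\times(d+1)}$ and $Q\in\mathbb R^{d_k\times d}$ all trained. This is a linear attention head with no frozen entries, under the usual mask that stops the query from attending to itself.

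**Theorem 4.3.**

*(a) Let $n_0=B$ for our model and $n_0=B+d+1$ for the full layer. For any $R$, $N$ and $d_k$, almost surely every KKT point has $\mathrm{rank}(Q)\le\sqrt{2n_0}$. For every $M$, its test error is at least*
$$\frac12-\frac{\tilde R}2\Big(\frac{n_0}{d^2}\Big)^{1/4}.$$

*(b) Assume (A1), $R\ge\sqrt d$ and $B\gg d$. W.h.p. $\gamma>0$, and every max-margin solution has $\mathrm{tr}(W)=1-o(1)$ and $\kappa(W)\gtrsim(B/d)\wedge d$. Under (A3), it follows that $\mathrm{Err}(W)=p+o(1)$ whenever $B\ge d^2$ and $\kappa_\star\ll d$.*

### 4.3 Benign Overfitting

**Theorem 4.4.** *Assume (A1)–(A3) and $p>0$. W.h.p., every max-margin solution satisfies the following with probability $1-o(1)$ over the test task.*

- *If $M\ll r$ and $\limsup\,(1-2p)M\tilde R^2/d<1$, then every example is memorized.*
- *If $r\gg\kappa_\star$ and $\liminf\,(1-2p)M\tilde R^2/d>1$, then no flipped example is memorized.*

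Together with Theorem 4.2, this shows that, up to logarithms, memorization and near-optimal error coexist exactly when
$$\frac d{\sqrt{Mr}}\ll\tilde R^2\ll\frac dM.$$
Early in training the window is wider.

**Corollary 4.5.** *Let $B=d$, $R\ge d^{3/4}$, $p\in(0,1/2)$, $M=\lceil\log d\rceil$ and $\tilde R=d^\beta$ with $1/4<\beta<2/5$. Start gradient flow at $K=I$, $Q=0$. W.h.p. there are times $0<t_0<t_1$ such that*
$$\mathrm{Err}(W(t))=p+o(1)\ \text{ for }0<t\le t_0,\qquad\mathrm{Err}(W(t))=\tfrac12+o(1)\ \text{ for }t\ge t_1.$$
*At each such time, all in-context examples are memorized with probability $1-o(1)$.*

## 5 Proof Sketch

Suppose for illustration that $a_\tau=b_\tau=g_\tau$ are the rows of a Gaussian matrix $G$, and that $W\succeq0$ has unit trace. Let $n=B\wedge d$ and $\eta=\sqrt{n/(B\vee d)}$. Two costs compete.

*Spreading $W$ lowers the average margin.* The average is $\frac1B\langle G^\top G,W\rangle$, which is largest at a rank-one matrix. The spectrum has a square-root edge, so using $j$ directions loses a fraction $\eta(j/n)^{2/3}$.

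*Concentrating $W$ makes the margins unequal.* With $j$ directions, the margins fluctuate by a fraction $j^{-1/2}$. Equalizing them requires moving mass $B/(jn)$ into the bulk of the spectrum, which loses a fraction $\eta B/(jn)$.

The costs balance at $j=B^{3/5}n^{-1/5}=r$. The work lies in showing that the second cost is both achievable and unavoidable.

For achievability, we normalize the rows of the matrix of top singular vectors. When $B>d$, the result leaves the range of $G$. We replace the normalizing correction by an unbiased estimate of it that lies in this range. The estimation error is much larger than the correction itself, but it raises all margins by nearly the same amount.

For necessity, we prove an anti-concentration bound that is uniform over matrices near the spectral edge. It shows that the margins can be nearly equal only if $\|W\|_F^2\lesssim1/r$.

## 6 Conclusion

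Merging keys and queries does not change what linear attention can express, but it polynomially understates the pre-training needed for in-context classification. We determined the correct rates up to logarithms, along with their consequences for generalization and benign overfitting.

Several questions remain. For $\sqrt d\le R<d^{3/4}$ we obtain the $d^2$ threshold but not the intermediate exponents. We do not bound the time $t_1$ in Corollary 4.5, and directional convergence can be very slow. It would also be interesting to know whether the same law holds for softmax attention with long prompts.

## Appendix A. Properties of the pre-training data

We use five standard facts. For (F1)–(F3) see [Ver18], for (F4) see [LT91], and for (F5) see [CW01].

- **(F1)** If $w$ is uniform on the unit sphere of $\mathbb R^j$ and $A$ is fixed, then w.h.p. $\|Aw\|=(\|A\|_F+\tilde O(\|A\|))/\sqrt j$.
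- **(F2)** The singular values of an $m\times j$ standard Gaussian matrix, $j\le m$, lie within $\sqrt j+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** For $B\ge cj$ i.i.d. pairs $(x_i,x_i')$ of $O(1)$-sub-Gaussian vectors in $\mathbb R^j$, we have $\|\frac1B\sum_ix_ix_i'^\top-\mathbb Ex_1x_1'^\top\|\le C(1+t)\sqrt{j/B}$ with probability at least $1-2e^{-t}$.
- **(F4)** For i.i.d. matrices $A^{(i)}$, independent random signs $\epsilon_i$, a 1-Lipschitz $\phi$, $q\ge1$ and any bounded set of matrices $\Omega$,
$$\Big\|\sup_\Omega\Big|\sum_i\big(\phi(\langle A^{(i)},\Omega\rangle)-\mathbb E\phi(\langle A^{(i)},\Omega\rangle)\big)\Big|\Big\|_{L^q}\le4\Big\|\sup_\Omega\Big|\sum_i\epsilon_i\langle A^{(i)},\Omega\rangle\Big|\Big\|_{L^q}.$$
- **(F5)** A nonzero quadratic polynomial $f$ of a Gaussian vector satisfies $\mathbb P(|f|\le t\|f\|_{L^2})\le C\sqrt t$. In particular, $\mathbb E|f|\ge c\|f\|_{L^2}$.

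From here through Section B.3, assume (A1), (A2) and $B\le d^2/\log d$, and round $r$ up to an integer. Set
$$n=B\wedge d,\quad m=B\vee d,\quad\eta=\sqrt{n/m},\quad\bar s=\sqrt n+\sqrt m,\quad h_j=(j/n)^{2/3},\quad\varepsilon=(B/n^2)^{2/5},\quad\delta=\eta\varepsilon.$$
Direct substitution gives
$$\varepsilon\asymp h_r\asymp\frac B{rn},\qquad d^{-1/2}\le\delta\le d^{-2/5},\qquad\delta\le\sqrt{\varepsilon n/B}\asymp r^{-1/2}.\tag{1}$$

Write $a_\tau=\bar g_\tau+f_\tau$ and $b_\tau=\bar g_\tau-f_\tau$, and let $\bar G$ and $F$ have rows $\bar g_\tau$ and $f_\tau$. Rescale all the data so that $\mathbb E\|\bar g_\tau\|^2=d$. This does not change the max-margin solutions.

**Lemma A.1.** *There is a standard Gaussian $G\in\mathbb R^{B\times d}$, with rows $g_\tau$, such that w.h.p. $\bar g_\tau=(1+\tilde O(d^{-1/2}))g_\tau$ for all $\tau$, and $\|F\|\le2d^{-1/4}\bar s$. If $W\succeq0$ has unit trace and is a function of $G$, then w.h.p., for all $\tau$,*
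$$|a_\tau^\top Wb_\tau-g_\tau^\top Wg_\tau|\lesssim d^{-1/2}(1+g_\tau^\top Wg_\tau).$$

*Proof.* The pairs $(\bar g_\tau,f_\tau)$ are i.i.d. and jointly rotation invariant, and w.h.p. $\|\bar g_\tau\|=\sqrt d+\tilde O(1)$. Set $g_\tau=\chi_\tau\bar g_\tau/\|\bar g_\tau\|$, where the $\chi_\tau$ are independent chi variables with $d$ degrees of freedom. The entries of $F$ are i.i.d. centered Gaussians of variance at most $d/R^2\le d^{-1/2}$, so (F2) bounds $\|F\|$.

For symmetric $W$ we have $a_\tau^\top Wb_\tau=\bar g_\tau^\top W\bar g_\tau-f_\tau^\top Wf_\tau$. Write $f_\tau=c_\tau g_\tau+f_\tau^\perp$ with $f_\tau^\perp\perp g_\tau$. W.h.p. $\|f_\tau\|\le Cd^{1/4}$ and $|c_\tau|\le Cd^{-1/4}$. Given $G$, the direction of $f_\tau^\perp$ is uniform in $g_\tau^\perp$, so (F1) gives $\|W^{1/2}f_\tau^\perp\|^2\lesssim d^{-1/2}$. The claim follows. ∎

Write $G=\sum_{j\le n}s_ju_jv_j^\top$ with $s_1\ge\dots\ge s_n$, and complete the $v_j$ to an orthonormal basis of $\mathbb R^d$. With signs chosen at random, $(u_1,\dots,u_n)$ is a uniformly random orthonormal frame. Let $k=n\wedge\lfloor m/4\rfloor$.

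**Lemma A.2.** *W.h.p. $s_k\ge\bar s/8$, and for all $j\le n$,*
$$1-C\eta h_j-\tilde O(d^{-1/2})\le s_j/\bar s\le1-c\eta h_j+\tilde O(d^{-1/2}).$$

*Proof.* The first claim is (F2) applied to an $m\times k$ submatrix of $G$ or $G^\top$.

By [Sil85], the $s_j$ are distributed as the singular values of an $n\times n$ bidiagonal matrix of independent chi variables. These have $m-i+1$ degrees of freedom at position $(i,i)$ and $n-i$ at position $(i,i+1)$. W.h.p. this matrix is within $C\log d$ in operator norm of the bidiagonal matrix $T$ with entries $\alpha_i=\sqrt{m-i+1}$ and $\beta_i=\sqrt{n-i}$. It therefore suffices to show that $\bar s-s_j(T)\asymp\sqrt n\,h_j$, up to an additive constant.

For $x,y\in\mathbb R^n$, with $x_0=0$ and $\beta_0=\sqrt n$,
$$2x^\top Ty=\sum_{i=1}^n\Big[(\alpha_i+\beta_i)x_i^2+(\alpha_i+\beta_{i-1})y_i^2-\alpha_i(x_i-y_i)^2-\beta_{i-1}(x_{i-1}-y_i)^2\Big].\tag{2}$$
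So $s_1(T)\le\bar s$. Also $s_n(T)\ge\alpha_n-\sqrt n\ge\bar s-3\sqrt n$. By monotonicity, it remains to treat $2\le j\le n/100$. Split the coordinates into consecutive blocks of length $L=\lceil(n/j)^{1/3}\rceil$. Then $jL\le n/10$ and $jL/n\asymp L^{-2}\asymp h_j$.

Let $x=y$ be a unit vector in the span of the tent functions on the first $j$ blocks. Then $\sum_i(x_{i-1}-x_i)^2\le CL^{-2}$, and (2) gives $x^\top Tx\ge\bar s-C\sqrt n(jL/n+L^{-2})$. This bounds $s_j(T)$ from below.

For arbitrary unit vectors $x,y$, (2) gives
$$\bar s-x^\top Ty\ge c\sqrt n\Big[\sum_i\frac{i-1}ny_i^2+\sum_{i\le n/2}(y_i-y_{i+1})^2\Big].$$
Suppose $y$ sums to zero on each of the first $j-1$ blocks. The discrete Poincaré inequality on those blocks shows that the bracket is at least $c\min((j-1)L/n,\,L^{-2})$. By Courant–Fischer, this bounds $s_j(T)$ from above. ∎

## Appendix B. Analysis of the max-margin solution

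### B.1 Constructing a large margin

**Lemma B.1.** *W.h.p. $\gamma\ge(1-\tilde O(\delta))\,\bar s^2/B$.*

*Proof.* Let $U=[u_1,\dots,u_r]$ and $\Pi_0=I-UU^\top$. We construct $Y\in\mathbb R^{B\times r}$, with columns in $\mathrm{span}(u_1,\dots,u_k)$, such that for some $c_\star\ge0$,
$$\|Y_\tau\|^2=1+c_\star+\tilde O(\delta)\ \text{ for all }\tau,\qquad\|\Pi_0Y\|_F^2\lesssim\varepsilon B.\tag{3}$$

This suffices. Put $P=G^+Y$, so that $GP=Y$. By Lemma A.2 and (1),
$$\|P\|_F^2\le\frac{\|Y\|_F^2}{s_r^2}+\|\Pi_0Y\|_F^2\Big(\frac1{s_k^2}-\frac1{s_r^2}\Big)\le(1+\tilde O(\delta))\frac{\|Y\|_F^2}{\bar s^2},$$
because the difference in parentheses is $\tilde O(\eta/\bar s^2)$. So $W=PP^\top/\|P\|_F^2$ satisfies $g_\tau^\top Wg_\tau\ge(1-\tilde O(\delta))\bar s^2/B$ for all $\tau$. Since $\bar s^2\ge B$, Lemma A.1 transfers this bound to $a_\tau^\top Wb_\tau$.

To construct $Y$, let $Z$ be $U$ with its rows normalized, and put $\xi_\tau=1-\sqrt{B/r}\,\|U_\tau\|$. By (F1), $|\xi_\tau|\lesssim r^{-1/2}$. Since $Z=\sqrt{B/r}\,U+\mathrm{diag}(\xi)Z$, we have
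$$\Xi:=\Pi_0Z=\Pi_0\,\mathrm{diag}(\xi)Z,\qquad\|\Xi\|_F^2\lesssim B/r\lesssim\varepsilon B.$$
If $B\le d/4$, then $k=B$ and $Y=Z$ satisfies (3).

Now let $B>d/4$. Then $k<B$, $k\asymp d$ and $cd^{2/5}\le r=o(d)$. Hence $\|Z\|\le2\sqrt{B/r}$ and $\|\Xi\|\lesssim\sqrt B/r$. Let $\Pi$ project onto $\mathrm{span}(u_{r+1},\dots,u_k)$, and put $\omega=(B-r)/(k-r)\asymp B/d$. Note that
$$\omega/r\asymp\varepsilon,\qquad\sqrt\omega/r\asymp\delta,\qquad1\le\omega\le Cd.$$
Define
$$Y=UU^\top Z+\omega\Pi\Xi=Z+\Psi,\qquad\Psi=(\omega\Pi-\Pi_0)\Xi.$$

Condition on $U$. This fixes $Z$ and $\Xi$, while $\Pi$ is a uniformly random projection of rank $k-r$ within the range of $\Pi_0$. Fix $\tau$ and let $x$ be column $\tau$ of $\Pi_0$, so that $\|x\|^2=1-O(r/B)$. Write $\omega\Pi x-x=\alpha x+w$ with $w\perp x$. Then
$$\Psi_\tau=\alpha\,\Xi^\top x+\Xi^\top w.$$
By (F1), $\alpha=\omega\|\Pi x\|^2/\|x\|^2-1=\tilde O(d^{-1/2})$. Therefore $\|\alpha\,\Xi^\top x\|\lesssim\sqrt\omega/r\lesssim\delta$, and
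$$\|w\|^2=\|x\|^2(1+\alpha)(\omega-1-\alpha)=\omega+\tilde O(\sqrt\omega).$$

The direction of $w$ is uniform in the orthogonal complement of $x$ and the columns of $U$, which has dimension $B'=B-r-1$. Restricting $\Xi^\top$ to this space changes its Frobenius norm by at most $\|\Xi\|$. Since $\|w\|\|\Xi\|/\sqrt{B'}\lesssim\delta$, two applications of (F1) give
$$|\langle Z_\tau,\Psi_\tau\rangle|\lesssim\delta,\qquad\|\Psi_\tau\|=\|w\|\|\Xi\|_F/\sqrt{B'}+\tilde O(\delta).$$
Using $\|\Xi\|_F^2/B'\lesssim1/r$, we obtain $\|\Psi_\tau\|^2=c_\star+\tilde O(\delta)$, where $c_\star=\omega\|\Xi\|_F^2/B'\lesssim\varepsilon$ does not depend on $\tau$. This proves the first part of (3). The second follows from $\Pi_0Y=\Xi+\Psi$. ∎

### B.2 Upper bound on the effective dimension

Let $\|W\|_*=1$, with singular value decomposition $W=O_1\Sigma O_2^\top$. Put $P=\frac12(O_1+O_2)\Sigma^{1/2}$ and $D=\frac12(O_1-O_2)\Sigma^{1/2}$. Then
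$$W=(P+D)(P-D)^\top,\qquad P^\top P+D^\top D=\Sigma,\qquad\mathrm{tr}(W)=1-2\|D\|_F^2.\tag{4}$$
Let $\pi_j=\|P^\top v_j\|^2$, so that $\sum_j\pi_j\le1$.

**Lemma B.2.** *W.h.p., every $W$ with $\|W\|_*=1$ and $\frac1B\sum_\tau a_\tau^\top Wb_\tau\ge\gamma$ satisfies*
$$\|D\|_F^2\lesssim\delta,\qquad\sum_\tau\big|a_\tau^\top Wb_\tau-\|P^\top g_\tau\|^2\big|\lesssim\delta\bar s^2,\tag{5}$$
$$\sum_{j\le n}h_j\pi_j\lesssim\varepsilon,\qquad1-\sum_{j\le n}\pi_j\lesssim\delta.\tag{6}$$
*Consequently $\mathrm{tr}(W)=1-o(1)$ and $\kappa(W)\lesssim r$.*

*Proof.* By (4),
$$a_\tau^\top Wb_\tau=\|P^\top\bar g_\tau+D^\top f_\tau\|^2-\|D^\top\bar g_\tau+P^\top f_\tau\|^2.$$
Sum over $\tau$ and use Lemmas A.1, A.2 and B.1:
$$1-\tilde O(\delta)\le\frac{\|\bar GP+FD\|_F}{\bar s}\le(1+\tilde O(\delta))\Big(1-\frac{\|D\|_F^2}2\Big)+2d^{-1/4}\|D\|_F.$$
Since $d^{-1/2}\le\delta$, this forces $\|D\|_F^2\lesssim\delta$. Expanding the same identity and using Cauchy–Schwarz,
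$$\sum_\tau\big|a_\tau^\top Wb_\tau-\|P^\top\bar g_\tau\|^2\big|\le C\bar s^2\big(\|D\|_F^2+d^{-1/2}\big).$$
Replacing $\bar g_\tau$ by $g_\tau$ costs another $\tilde O(d^{-1/2}\bar s^2)$. This proves (5).

It follows that $\sum_{j\le n}s_j^2\pi_j=\|GP\|_F^2\ge(1-\tilde O(\delta))\bar s^2$. Inserting the upper bound of Lemma A.2 gives (6).

By (6) and $\varepsilon\asymp h_r$, there is $J\lesssim r$ with $\sum_{j\le J}\pi_j\ge1/2$. Therefore
$$\|W\|_F^2\ge\|PP^\top\|_F^2\ge\sum_{j\le J}\pi_j^2\ge\frac1{4J}.\qquad∎$$

**Remark B.3.** Let $d_k\ge d$, and suppose $W\ne0$ comes from a minimizer of $\hat L+\frac\lambda2(\|K\|_F^2+\|Q\|_F^2)$ for some $\lambda>0$. Then $W$ minimizes $\hat L+\lambda\|W\|_*$. Comparing it with a max-margin solution scaled to the same nuclear norm gives $\hat L\le\ell(\gamma\|W\|_*)$. By Jensen's inequality, the average margin of $W$ is at least $\gamma\|W\|_*$, so Lemma B.2 gives $\kappa(W)\lesssim r$. For $B>d^2/\log d$ this bound is trivial.

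### B.3 Lower bound on the effective dimension

The next lemma is in the spirit of the small-ball method [Men15]. Write $\|x\|_h^2=\sum_jh_jx_j^2$.

**Lemma B.4.** *Let $B\ge2$, $k'\le n$ and $\bar h>0$, and let $\zeta_1,\dots,\zeta_B$ be i.i.d. $\mathsf N(0,I_{k'})$. W.h.p., for all $t\in\mathbb R$ and all $\Omega\succeq0$ with $\mathrm{tr}(\Omega)\le32$ and $\sum_jh_j\Omega_{jj}\le\bar h$,*
$$\|\Omega\|_F\lesssim\frac1B\sum_\tau|\zeta_\tau^\top\Omega\zeta_\tau-t|+\sqrt{\bar hn/B}.$$

*Proof.* For $i\le B_0=\lfloor B/2\rfloor$, let $A^{(i)}=\zeta_{2i-1}\zeta_{2i-1}^\top-\zeta_{2i}\zeta_{2i}^\top$. Then $\sum_i|\langle A^{(i)},\Omega\rangle|\le\sum_\tau|\zeta_\tau^\top\Omega\zeta_\tau-t|$, and (F5) gives $\mathbb E|\langle A^{(i)},\Omega\rangle|\ge c\|\Omega\|_F$. Let $A=B_0^{-1}\sum_i\epsilon_iA^{(i)}$ and $q=\log^2d$. By (F4) and Markov's inequality, it suffices to show that
$$\Big\|\sup_\Omega|\langle A,\Omega\rangle|\Big\|_{L^q}\lesssim\sqrt{\bar hn/B}.$$

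Let $A_{[j]}$ be the leading $j\times j$ block of $A$, and put $H=\max_j\sqrt{B/j}\,\|A_{[j]}\|$. By (F3), $\|H\|_{L^q}\le Cq$. For $x\in\mathbb R^{k'}$, let $x^{(l)}$ be its restriction to the coordinates in $[2^{l-1},2^l)$. Then $\|x^{(l)}\|\le C(n/2^l)^{1/3}\|x\|_h$. Telescoping over the nonempty blocks,
$$|x^\top Ax|\le2\|x\|\sum_l\|A_{[2^l\wedge k']}\|\,\|x^{(l)}\|\le\frac{CHn^{1/3}}{\sqrt B}\|x\|\|x\|_h\sum_l2^{l/6}\le CH\sqrt{\frac nB}\,\|x\|\|x\|_h.$$
Write $\Omega$ as a sum of matrices $xx^\top$ and apply Cauchy–Schwarz. This gives $|\langle A,\Omega\rangle|\le CH\sqrt{\bar hn/B}$. ∎

**Lemma B.5.** *W.h.p. every max-margin solution has $\|W\|_F\lesssim r^{-1/2}$.*

*Proof.* If $B\le\log^3d$, then $r\lesssim1$ and the claim is trivial. Otherwise let $k'=n\wedge\lfloor B/4\rfloor\le k$. If $k'<n$, then $B\asymp n\asymp k'$ and $\varepsilon\asymp1/r$. So in all cases (6) gives
$$\sum_{k'<j\le n}\pi_j\lesssim1/r.\tag{7}$$

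All margins are at least $\gamma$, and by (5) their sum is at most $(1+\tilde O(\delta))\bar s^2$. Lemma B.1 then gives $\sum_\tau|a_\tau^\top Wb_\tau-\gamma|\lesssim\delta\bar s^2$.

Let $U'=[u_1,\dots,u_{k'}]$, and let $P'$ have rows $(s_j/\bar s)v_j^\top P$ for $j\le k'$. By (7), $\|GP/\bar s-U'P'\|_F\lesssim r^{-1/2}$. Together with (5) and (1), this yields
$$\sum_\tau\big|\,\|(U'P')_\tau\|^2-\gamma/\bar s^2\big|\lesssim r^{-1/2}.\tag{8}$$

Since $U'$ is a uniform frame, we can realize it as the orthogonal factor in the QR decomposition $\Gamma=U'T$ of a standard Gaussian $B\times k'$ matrix. Let $\zeta_\tau$ be the rows of $\Gamma$. By (F2), w.h.p. the singular values of $T$ lie in $[\sqrt B/4,\,2\sqrt B]$. Put $\Omega=B\,T^{-1}P'P'^\top T^{-\top}$. Then $\|(U'P')_\tau\|^2=\zeta_\tau^\top\Omega\zeta_\tau/B$ and $\mathrm{tr}(\Omega)\le32$.

As $T^{-1}$ is upper triangular, $\|(T^{-1}x)_{\ge j}\|\le\|T^{-1}\|\,\|x_{\ge j}\|$ for every $j$. Moreover $\|x\|_h^2=\sum_j(h_j-h_{j-1})\|x_{\ge j}\|^2$. Hence $\|T^{-1}x\|_h\le\|T^{-1}\|\,\|x\|_h$, and (6) gives $\sum_jh_j\Omega_{jj}\lesssim\varepsilon$.

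Lemma B.4 is uniform in $\Omega$, so it applies even though $\Omega$ depends on $\Gamma$. With (8) and (1), it gives $\|\Omega\|_F\lesssim r^{-1/2}$. Finally, by (4) and $s_{k'}\ge\bar s/8$,
$$\|W\|_F=\|P^\top P+D^\top D\|_F\le C\|\Omega\|_F+\sum_{j>k'}\pi_j+\|D\|_F^2\lesssim r^{-1/2}.\qquad∎$$

### B.4 Many tasks: proof of Theorem 4.3(b)

Here we assume only (A1), $R\ge\sqrt d$ and $B\gg d$. Scale the data by $\sqrt d/R$. Then $a_\tau$ and $b_\tau$ are $O(1)$-sub-Gaussian, and $\mathbb Ea_\tau b_\tau^\top=I$. Taking $W=I/d$ shows that w.h.p. $\gamma\ge\gamma_0$ for a deterministic $\gamma_0=1-\tilde O(d^{-1/2})$.

Apply (F4) to $\phi(t)=(\gamma_0-t)_+$ on the nuclear-norm unit ball, with $q=\log^2d$, and bound its right side by (F3). A max-margin solution $W$ has $\phi(a_\tau^\top Wb_\tau)=0$ for all $\tau$. So w.h.p., for a fresh task $(\mu,a,b)$,
$$\mathbb E(1-a^\top Wb)_+\lesssim\Delta:=\sqrt{d/B}+d^{-1/2}.$$
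Since $\mathbb E\,a^\top Wb=\mathrm{tr}(W)\le1$, it follows that $1-\mathrm{tr}(W)\lesssim\Delta$ and $\mathbb E|a^\top Wb-\mathrm{tr}(W)|\lesssim\Delta$. Conditioning on $\mu$, Jensen's inequality gives $\mathbb E|\mu^\top W\mu-\mathrm{tr}(W)|\lesssim\Delta$.

Now $g=\chi\mu/\sqrt d$ is standard Gaussian for an independent chi variable $\chi$. Because $\mathbb E|\mu^\top W\mu|\le\|W\|_*=1$, we have $\mathbb E|g^\top Wg-\mu^\top W\mu|\le\sqrt{2/d}$. By (F5), the symmetric part $PP^\top-DD^\top$ of $W$ therefore has Frobenius norm $\tilde O(\Delta)$. By (4), $\|D\|_F^2\lesssim\Delta$, and
$$\|W\|_F\le\|PP^\top-DD^\top\|_F+2\|D\|_F^2\lesssim\Delta.$$
So $\kappa(W)\gtrsim\Delta^{-2}\asymp(B/d)\wedge d$. The claim about the error follows from Section C.1. ∎

### B.5 Proof of Theorem 4.1

For $B\le d^2/\log d$, combine Lemmas B.1, B.2 and B.5. For larger $B$ we have $r=\tilde\Theta(d)$, and the claim follows from Section B.4 and $\kappa(W)\le d$. ∎

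## Appendix C. Proofs of Theorems 4.2 and 4.4 and Corollary 4.5

Fix any $W$ with $\mathrm{tr}(W)>0$. Write $\kappa=\kappa(W)$ and $\theta=\tilde R^2/d\le1$, so that $1/\kappa_\star=\min(\theta,M\theta^2)$.

In a test task, $y_ix_i=\sigma_i\mu+z_i$, where the $z_i$ are independent standard Gaussians, and $\sigma_i=-1$ for a flipped label and $+1$ otherwise. The average $\bar\sigma$ of the $\sigma_i$ converges in probability to $1-2p$. We have $\hat\mu=\bar\sigma\mu+z/\sqrt M$, and the query times its clean label is $\mu+z'$, where $z,z'$ are independent standard Gaussians.

The Hanson–Wright bounds in [FV25, Appendices C and D] give, w.h.p.,
$$|\mu^\top W\mu-\theta\,\mathrm{tr}(W)|\lesssim\theta\|W\|_F,\qquad|\mu^\top Wz|+|z^\top W\mu|\lesssim\sqrt\theta\,\|W\|_F,$$
$$|z^\top Wz-\mathrm{tr}(W)|+|z^\top Wz'|\lesssim\|W\|_F.$$

### C.1 Generalization

These bounds imply
$$\frac{\hat\mu^\top W(\mu+z')}{\mathrm{tr}(W)}=\bar\sigma\theta+\tilde O\Big(\frac{\sqrt\theta+M^{-1/2}}{\sqrt\kappa}\Big)=\theta\Big(\bar\sigma+\tilde O\big(\sqrt{\kappa_\star/\kappa}\big)\Big).$$
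If $\kappa\gg\kappa_\star$, this is positive with probability $1-o(1)$, so $\mathrm{Err}(W)=p+o(1)$.

### C.2 Failure to generalize

Suppose $\mathrm{tr}(W)\ge\|W\|_*/2$ and $\kappa/\kappa_\star\to0$. Then $\kappa\ge1/4$, so $\kappa_\star\to\infty$ and $\theta\to0$. Condition on $\bar\sigma$ and put $\nu^2=\bar\sigma^2\theta+1/M$. Then
$$\mathbb E|\hat\mu^\top W\mu|\le|\bar\sigma|\theta\|W\|_*+\sqrt{\theta/M}\,\|W\|_F\le\big(2\sqrt{\kappa/\kappa_\star}+\sqrt\theta\big)\nu\|W\|_F=o(\nu\|W\|_F).$$

The vector $\hat\mu$ is rotation invariant, and w.h.p. its norm is $(1+o(1))\nu\sqrt d$. So we can write $\hat\mu=(1+o(1))\nu g$, with $g$ standard Gaussian and independent of $z'$. By (F5),
$$\mathbb P\big(|\hat\mu^\top Wz'|\le t\nu\|W\|_F\big)\le C\sqrt t+o(1).$$
Hence, with probability $1-o(1)$, the sign of $\hat\mu^\top W(\mu+z')$ is that of the symmetric variable $\hat\mu^\top Wz'$. Thus $\mathrm{Err}(W)=\frac12+o(1)$.

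### C.3 Memorization

Expanding in the same way, w.h.p. for all $i\in[M]$,
$$\frac{My_i\hat\mu^\top Wx_i}{\mathrm{tr}(W)}=1+\sigma_i\bar\sigma M\theta+\tilde O\Big(\frac{M\sqrt\theta+\sqrt M}{\sqrt\kappa}\Big),$$
where the term $1$ comes from $z_i^\top Wz_i$.

If $\limsup(1-2p)M\theta<1$ and $M\ll\kappa$, the error term is $o(1)$, and the right side is positive for every $i$. If $\liminf(1-2p)M\theta>1$ and $\kappa\gg\kappa_\star$, the error term is $o(M\theta)$, and the right side is negative whenever $\sigma_i=-1$. Both conclusions hold with probability $1-o(1)$.

### C.4 Combining the bounds

Theorems 4.2 and 4.4 follow by inserting Theorem 4.1 into Sections C.1–C.3.

In Corollary 4.5 we have $M\theta\to0$ and $\kappa_\star=d^{2-4\beta}/M$, so $d^{2/5}\ll\kappa_\star\ll d$. For large $t$, Proposition 3.1 and Theorem 4.1 give $\mathrm{tr}(W(t))\ge\|W(t)\|_*/2$ and $\kappa(W(t))=\tilde\Theta(d^{2/5})$. So Sections C.2 and C.3 apply.

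As $t\downarrow0$, $W(t)/t$ converges to a positive multiple of $S_0=\frac1B\sum_\tau a_\tau b_\tau^\top$. In the scaling of Section B.4, w.h.p. $\mathrm{tr}(S_0)\ge d/2$, and $\|S_0\|\lesssim1$ by (F3). So $\kappa(W(t))\gtrsim d$ for small $t>0$, and Sections C.1 and C.3 apply. ∎

## Appendix D. Proof of Theorem 4.3(a)

Let $\lambda_\tau$ be the KKT multipliers and put $S=\sum_\tau\lambda_\tau a_\tau b_\tau^\top$. For the full layer, $a_\tau$ stands for $\frac1N\sum_ie_{\tau,i}e_{\tau,i}^\top v$. Stationarity gives $K=QS^\top$ and $Q=KS$, so $Q=QS^\top S$. Hence $1$ is a singular value of $S$ with multiplicity at least $\mathrm{rank}(Q)$.

An $l\times d$ matrix that has singular value $1$ with multiplicity at least $j$ is specified by three objects: a $j$-dimensional subspace of $\mathbb R^d$, an isometry from it into $\mathbb R^l$, and a linear map between the two orthogonal complements. These matrices form a semialgebraic set of dimension at most
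$$j(d-j)+\Big(lj-\frac{j(j+1)}2\Big)+(l-j)(d-j)=ld-\frac{j(j+1)}2.$$

Condition on the labeled examples in all prompts. Then $b=(b_\tau)_\tau$ has a density on $\mathbb R^{Bd}$. Let $\varphi\in\mathbb R^{n_0}$ denote $\lambda$, or $(\lambda,v)$ for the full layer. For fixed $\varphi$, the map $b\mapsto S$ is linear and onto the space of matrices with columns in $\mathrm{span}\{\lambda_\tau a_\tau\}$. So the $b$ that give multiplicity at least $j$ form a set of codimension at least $j(j+1)/2$.

The semialgebraic set of all such pairs $(\varphi,b)$ thus has dimension at most $n_0+Bd-j(j+1)/2$. If $j(j+1)/2>n_0$, its projection to $\mathbb R^{Bd}$ is a null set. So almost surely $\mathrm{rank}(Q)\le\sqrt{2n_0}$ at every KKT point.

The prediction depends on the query only through its projection $\Pi_Qx$ onto the row space of $Q$. Even given $\mu$, any such rule misclassifies the clean label with probability at least
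$$\mathbb P\big(\mathsf N(0,1)>\|\Pi_Q\mu\|\big)\ge\frac12-\frac{\|\Pi_Q\mu\|}{\sqrt{2\pi}}.$$
Label flipping only moves the error toward $\frac12$. Finally, $\mathbb E\|\Pi_Q\mu\|\le\tilde R\sqrt{\mathrm{rank}(Q)/d}$ and $2^{1/4}/\sqrt{2\pi}<1/2$. ∎

## Appendix E. Proof of Proposition 3.1

Let $\ell'_\tau=\ell'(a_\tau^\top Wb_\tau)$, $\lambda_\tau=|\ell'_\tau|/\sum_{\tau'}|\ell'_{\tau'}|$ and $S(\lambda)=\sum_\tau\lambda_\tau a_\tau b_\tau^\top$. In the time variable $s$ defined by $ds=\frac1B\sum_\tau|\ell_\tau'|\,dt$, the flow is
$$\frac{dX}{ds}=\mathcal S(\lambda)X,\qquad X=\begin{pmatrix}K^\top\\Q^\top\end{pmatrix},\qquad\mathcal S(\lambda)=\begin{pmatrix}0&S(\lambda)\\S(\lambda)^\top&0\end{pmatrix}.$$
Let $\Phi(s)$ be the fundamental matrix of this equation, and let $J=\mathrm{diag}(I_d,-I_d)$. Since $J\mathcal S+\mathcal SJ=0$, we have $\Phi^\top J\Phi=J$. In particular, $X^\top JX=KK^\top-QQ^\top$ is conserved.

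**The loss tends to zero.** Conservation and the assumption on the initialization give $K^\top K\succeq c_0I$ at all times, for some $c_0>0$. Pairing the gradient with a max-margin solution,
$$\frac{d\hat L}{dt}\le-c_0\|\nabla_W\hat L\|_F^2\le-c_0\gamma^2\Big(\frac1B\sum_\tau|\ell'_\tau|\Big)^2.$$
The right side is bounded away from zero as long as $\hat L$ is, so $\hat L\to0$.

**The weights converge.** We use the following result of [LL20] and [JT20, Theorems 3.1 and 4.1]. For a homogeneous polynomial model whose loss falls below $\ell(0)/B$, the parameter norm diverges, the direction of the parameters converges to a point with positive margin, and the negative gradient converges to the same direction.

Let $\bar X=\lim X/\|X\|_F$, and let $\bar m>0$ be its minimum margin. Any limit point $\bar\lambda$ of $\lambda$ is supported on the tasks that attain $\bar m$. Alignment of the gradient then gives $\mathcal S(\bar\lambda)\bar X=2\bar m\bar X$.

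Given the $a_\tau$ and the directions $\hat b_\tau=b_\tau/\|b_\tau\|$, the norms $\|b_\tau\|$ have a joint density. By Sard's theorem, almost surely, for every $I\subseteq[B]$, the vector $(1/\|b_\tau\|)_{\tau\in I}$ is a regular value of the map $(K,Q)\mapsto(a_\tau^\top K^\top Q\hat b_\tau)_{\tau\in I}$. So the gradients of the active margins at $\bar X/\sqrt{\bar m}$ are linearly independent. This determines $\bar\lambda$ uniquely, and hence $\lambda\to\bar\lambda$.

Since $\mathcal S$ is bounded and $\|X\|_F\to\infty$, we have $s\to\infty$. Moreover $\frac d{ds}\log\|X\|_F\to2\bar m$, so $\|X\|_F=e^{(2\bar m+o(1))s}$.

**The limit is globally optimal.** By the assumption on the initialization, there is $V$ such that $X_+=X(0)V$ satisfies $X_+^\top JX_+=I_d$. Complete it to $\Psi_0=[X_+,X_-]$ with $\Psi_0^\top J\Psi_0=J$. Then $\Psi=\Phi\Psi_0$ satisfies $\Psi^\top J\Psi=J$, and therefore $\Psi J\Psi^\top=J$. Taking traces gives $\|\Phi X_-\|_F=\|\Phi X_+\|_F$. Hence
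$$\|\Phi(s)\|=O(\|X(s)\|_F)=e^{(2\bar m+o(1))s}.$$

Let $\rho_1=\|S(\bar\lambda)\|$ and $\rho_2<\rho_1$ be the two largest distinct eigenvalues of $\mathcal S(\bar\lambda)$, and let $\Pi$ project onto the top eigenspace. Fix $\rho\in(\rho_2,\rho_1)$. Along any solution of $dx/ds=\mathcal S(\lambda)x$, the function $f=\|\Pi x\|^2-\|(I-\Pi)x\|^2$ satisfies $f'\ge2\rho f$ for all large $s$. Starting in the range of $\Pi$ at a large time gives a solution that grows at least like $e^{\rho s}$. So $\rho\le2\bar m$, and therefore $\|S(\bar\lambda)\|\le2\bar m$.

Every $W$ with $\|W\|_*\le1$ has minimum margin at most $\langle S(\bar\lambda),W\rangle\le2\bar m$. The matrix $\bar K^\top\bar Q$ formed from $\bar X$ has minimum margin $\bar m$ and nuclear norm at most $\frac12\|\bar X\|_F^2=\frac12$. Its normalization is therefore a max-margin solution. ∎
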